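\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\calG}{\mathcal G}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}

\title{\textbf{Sampling Boltzmann distributions via exact transport of boxes by normalizing flows}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of a recent paper by Rehman and Friesecke \cite{RF} states that a RealNVP network mapping a bounded domain to itself can push a reference density arbitrarily close, in the Wasserstein distance, to any molecular Boltzmann distribution. We give a short elementary proof. It rests on one observation: the commutator of two explicit coupling layers shrinks a box affinely and is the identity outside a slightly larger box. By connectedness, any finite family of disjoint boxes can then be moved exactly onto any other of the same cardinality, and the theorem follows by approximating both densities with step functions.

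The argument needs no regularity of the domain or the densities, and the network is a bijection of the domain. It also gives convergence in $L^1$, as conjectured in \cite{RF}.
\end{abstract}

\section{Introduction}

The purpose of this paper is to prove the approximation theorem of Rehman and Friesecke \cite[Theorem 4]{RF} directly from the definition of a coupling layer.

The theorem concerns the Boltzmann generators of No\'e et al.\ \cite{Noe}. These produce equilibrium configurations of a molecule by applying an invertible neural network, typically of RealNVP type \cite{Dinh}, to samples from a simple reference density $\rho_0$. The assertion is that, on a bounded configuration domain $\Omega$, suitable networks $F_\theta:\Omega\to\Omega$ reproduce the Boltzmann distribution $\rho_1$ to any accuracy in the Wasserstein-2 distance. A proof has to deal with three issues.
\begin{itemize}
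\item \textbf{Vanishing of the target:} The Boltzmann density is zero where atoms collide. In \cite{RF} the potential is regularized to make the density positive.
\item \textbf{Construction of the network:} In \cite{RF} a Moser transport map is obtained from $W^{3,p}$ regularity for the Neumann problem. It is then replaced by a network through a density statement in Sobolev spaces, attributed to \cite{Ishikawa}.
\item \textbf{Staying in the domain:} A coupling layer that moves some point moves an unbounded set. Closeness to a self-map of $\Omega$ does not by itself force a network to take its values in $\Omega$.
\end{itemize}

The first issue disappears once both densities are replaced by step functions, made of the same number of boxes of equal mass (Proposition \ref{P:step}). The other two are settled together, by a four-layer commutator which shrinks one box and fixes everything away from it (Proposition \ref{P:shrink}). Such maps and their inverses suffice to transport one step function exactly to the other (Proposition \ref{P:boxes}). This proves the $L^1$ approximation conjectured in \cite[Section 5.3]{RF} (Theorem \ref{T:L1}), and with it the Wasserstein statement (Theorem \ref{T:main}). No differential equation, existence theorem for transport maps, or universal approximation theorem is used.

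The shortest earlier proof of Wasserstein universality for RealNVP flows that we know is due to Koehler, Mehta and Risteski \cite[Theorem 1]{Koehler}. It combines a smoothed Brenier map, a lattice encoding, and universal approximation by ReLU networks. It needs only three layers, but it treats a Gaussian reference in even dimension and does not address confinement to a domain. Teshima et al.\ \cite{Teshima} and Ishikawa et al.\ \cite{Ishikawa} allow any reference density. For affine couplings interleaved with linear or permutation layers, they deduce weak convergence on $\R^d$ from $L^p$ approximation of maps, again without confinement.

Closest in strategy is the work of Ruiz-Balet and Zuazua \cite{RBZ} on neural ODEs. The scheme of matching step functions with pieces of equal mass exactly, and concluding by $L^1$ stability, is theirs. For related results see \cite{LLS,GRB,ACZL}; in particular, shrinking cells before moving them appears in \cite{LLS}. The elementary maps of \cite{RBZ} act on half-spaces, and those which compress mass are not coupling layers.

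Two further ideas are borrowed from topology. Commutators are a classical means of localizing homeomorphisms \cite{Anderson,Epstein}, and deducing transitivity from connectedness is the argument of the homogeneity lemma \cite[\S4]{Milnor}, \cite{MV}. What we add is the explicit commutator of Proposition \ref{P:shrink}, which we have not met in the literature on coupling flows, and the short proof that results from it.

\section{Boltzmann distributions of molecules} \label{sec:md}

A \emph{domain} is a nonempty connected open set. For $N$ atoms with positions $x=(x_1,\dots,x_N)$ in a bounded domain $\Omega\subset\R^{3N}$, the Boltzmann density at inverse temperature $\beta>0$ is
\begin{equation} \label{boltz}
\rho_1(x)=\frac1Z\, e^{-\beta U(x)},\qquad Z=\int_\Omega e^{-\beta U(x)}\,dx .
\end{equation}
The potentials in \cite{RF} have the form
\begin{equation} \label{pot}
U(x)=U_{\rm bond}(x)+\sum_{i\neq j}\Bigl(\frac{q_iq_j}{|x_i-x_j|}+\frac{A_{ij}}{|x_i-x_j|^{12}}-\frac{B_{ij}}{|x_i-x_j|^{6}}\Bigr).
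\end{equation}
Here $U_{\rm bond}\ge0$ collects the quadratic terms in the bond lengths and bond angles and the cosine terms in the torsion angles. The constants satisfy $A_{ij},B_{ij}\ge0$, with $A_{ij}>0$ whenever $q_iq_j<0$ or $B_{ij}>0$.

Under these sign conditions each pair term is bounded below. Hence $U$ is bounded below and finite almost everywhere, so $0<Z<\infty$ and $\rho_1$ is a probability density on $\Omega$. This is all we shall use about $U$.

\section{Transport of densities by normalizing flows} \label{sec:flows}

Let $d\ge2$; for molecules, $d=3N$. Fix any splitting of the coordinates into two nonempty groups, and write $x=(x_a,x_b)\in\R^{d_a}\times\R^{d_b}$. A \emph{coupling layer} is a map
\begin{equation} \label{layer}
G(x_a,x_b)=\bigl(x_a,\;x_b\odot\exp(s(x_a))+t(x_a)\bigr),
\end{equation}
or the same with $a$ and $b$ exchanged. The product $\odot$ and the exponential are taken componentwise. The subnetworks $s,t$ are feedforward networks with the ReLU activation $y_+=\max\{y,0\}$; other activations are treated in section \ref{sec:act}. A \emph{RealNVP network} is a finite composition of coupling layers. By inserting identity layers, the two types of layer can always be made to alternate.

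The inverse of \eqref{layer} is the layer with subnetworks $(0,-t)$ followed by the layer with subnetworks $(-s,0)$. The RealNVP networks therefore form a group $\calG$ of homeomorphisms of $\R^d$, and this group contains the translations. For an open set $V$ we consider the subgroup
\[
\calG(V)=\{F\in\calG\,:\,F(x)=x\text{ for all }x\notin V\}.
\]
Each of its elements maps $V$ bijectively onto $V$.

Densities are extended by zero to $\R^d$, and $\|\cdot\|_1$ is the norm of $L^1(\R^d)$. The push-forward $F_\sharp\rho$ is the law of $F(X)$ when $X$ has density $\rho$. For the layer \eqref{layer}, an affine substitution in $x_b$ at fixed $x_a$ shows that this law has the density
\begin{equation} \label{pfw}
G_\sharp\rho\,(z)=\rho(G^{-1}(z))\,\exp\Bigl(-\sum_j s_j(z_a)\Bigr).
\end{equation}
The same substitution, applied layer by layer, gives for any two densities $\rho,\sigma$
\begin{equation} \label{iso}
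\|F_\sharp\rho-F_\sharp\sigma\|_1=\|\rho-\sigma\|_1\qquad(F\in\calG).
\end{equation}

\section{Theoretical results}

Throughout, $\Omega\subset\R^d$ is a domain and $d\ge 2$. A \emph{box} is a product of compact intervals of positive length. An \emph{$n$-arrangement} is a tuple $\bK=(K_1,\dots,K_n)$ of pairwise disjoint boxes in $\Omega$. With these we associate the probability densities
\[
u_K=\frac{\mathbf 1_K}{|K|},\qquad \sigma_{\bK}=\frac1n\sum_{i=1}^n u_{K_i}.
\]
We say that $F$ \emph{carries} a box $K$ to a box $L$ if $F(K)=L$ and $F(x)=\lambda\odot x+c$ on $K$, for constant vectors $\lambda,c$ with all $\lambda_j>0$. In that case $F_\sharp u_K=u_L$.

\subsection{Discretization}

\begin{proposition}[Approximation by boxes of equal mass] \label{P:step}
For any probability densities $\rho_0,\rho_1$ on $\Omega$ and any $\delta>0$, there are an integer $n$ and $n$-arrangements $\bK,\bL$ with
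\[
\|\rho_0-\sigma_{\bK}\|_1<\delta,\qquad \|\rho_1-\sigma_{\bL}\|_1<\delta .
\]
\end{proposition}

\begin{proof}[\bf Proof]
Approximate $\rho_0$ in $L^1$ by a continuous probability density with compact support in $\Omega$, and average over the cubes of a fine grid. This gives a finite convex combination $\sum_j w_ju_{R_j}$, with grid cubes $R_j\subset\Omega$, at distance less than $\delta$ from $\rho_0$. After a small change, the weights are positive rationals, still of sum $1$. Do the same for $\rho_1$, and let $n$ be a common denominator of all the weights.

Cutting each $R_j$ into $nw_j$ congruent slabs writes each combination as the average of $n$ uniform densities on boxes with disjoint interiors. Shrinking these boxes slightly about their centers makes them disjoint and keeps both errors below $\delta$.
\end{proof}

\subsection{Transport of boxes: exact realization by RealNVP flow}

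\begin{proposition}[Shrinking one box] \label{P:shrink}
Let $L\subset K$ be boxes contained in an open set $V\subset\R^d$. Then some $F\in\calG(V)$ carries $K$ to $L$.
\end{proposition}

The map will be built from a layer $A$ which does the shrinking, and a layer $B$ which moves $K$ out of the reach of $A$. In the commutator $AB^{-1}A^{-1}B$, the box $K$ escapes the factor $A^{-1}$, while away from $K$ all factors cancel.

\begin{proof}[\bf Proof]
Write $K=K_a\times K_b$ and $L=L_a\times L_b$. We can go from $K$ to $L$ through $L_a\times K_b$, and the two steps differ only by exchanging $a$ and $b$. So assume $L_b=K_b$.

Let $K=\prod_j[\alpha_j,\gamma_j]$, and take $r>0$ so small that $Q=\prod_j(\alpha_j-r,\gamma_j+r)=Q_a\times Q_b$ lies in $V$. With the sum running over the coordinates in the group $a$, the ReLU network
\[
\chi_a(x_a)=\Bigl(1-\frac1r\sum_j\bigl[(\alpha_j-x_j)_++(x_j-\gamma_j)_+\bigr]\Bigr)_+
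\]
is nonnegative, equals $1$ on $K_a$, and vanishes outside $Q_a$. Define $\chi_b$ likewise.

The map carrying $K_a$ to $L_a$ sends each coordinate interval into itself. It therefore has slopes $\lambda_j\in(0,1]$ and a fixed point $p\in K_a$. Pick any $q\in Q_b\setminus K_b$. Conjugating by a translation, we may assume that $(p,q)$ is the origin. The map wanted on $K$ is then $x\mapsto(\lambda\odot x_a,x_b)$. Since $0\notin K_b$ and $Q_b$ is bounded, there is a number $M>1$ with $(MK_b)\cap Q_b=\emptyset$. Define two coupling layers and their commutator by
\[
A(x)=\bigl(\lambda^{\chi_b(x_b)}\odot x_a,\;x_b\bigr),\qquad
B(x)=\bigl(x_a,\;M^{\chi_a(x_a)}x_b\bigr),\qquad
F=A\circ B^{-1}\circ A^{-1}\circ B .
\]
The maps $A^{\pm1}$ fix all points with $x_b\notin Q_b$, and the maps $B^{\pm1}$ fix all points with $x_a\notin Q_a$. Moreover, $A^{-1}$ and $B$ multiply each coordinate by a factor $\ge1$. As $Q$ is a product of intervals containing $0$, they preserve each of the conditions $x_a\notin Q_a$ and $x_b\notin Q_b$. We can now read off $F$.
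\begin{itemize}
\item If $x_a\notin Q_a$, then $B$ fixes $x$ and $B^{-1}$ fixes $A^{-1}(x)$. Hence $F(x)=x$.
\item If $x_b\notin Q_b$, then $A^{-1}$ fixes $B(x)$. Hence $F(x)=A(x)=x$.
\item If $x\in K$, then $A^{-1}$ fixes $B(x)=(x_a,Mx_b)$, by the choice of $M$. Hence $F(x)=A(x)=(\lambda\odot x_a,x_b)$.
\end{itemize}
Thus $F$ is the identity outside $Q\subset V$ and carries $K$ to $L$.
\end{proof}

\begin{proposition}[Transport of arrangements] \label{P:boxes}
For any two $n$-arrangements $\bK,\bL$, some $F\in\calG(\Omega)$ carries $K_i$ to $L_i$ for every $i$. In particular, $F_\sharp\sigma_{\bK}=\sigma_{\bL}$.
\end{proposition}

\begin{proof}[\bf Proof]
Write $\bK\sim\bL$ if such an $F$ exists. This is an equivalence relation, because $\calG(\Omega)$ is a group. If $L_i\subset K_i$ for all $i$, then $\bK\sim\bL$: apply Proposition \ref{P:shrink} in pairwise disjoint open neighborhoods $V_i\subset\Omega$ of the $K_i$, and compose the $n$ maps.

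The nonempty open sets $O_{\bK}=\operatorname{int}K_1\times\dots\times\operatorname{int}K_n$, with $\bK$ ranging over all $n$-arrangements, have the union
\[
C=\{(p_1,\dots,p_n)\in\Omega^n\,:\,p_i\neq p_j\text{ for }i\neq j\}.
\]
If $O_{\bK}$ meets $O_{\bL}$, then every $K_i\cap L_i$ contains a box. These boxes form an arrangement equivalent to both $\bK$ and $\bL$, so $\bK\sim\bL$. Taking the union of the $O_{\bK}$ over each equivalence class therefore partitions $C$ into nonempty open sets.

But $C$ is connected, being the domain $\Omega^n$ with finitely many linear subspaces of codimension $d\ge2$ removed.\footnote{To recall why, join two points of $C$ by a polygonal path in $\Omega^n$ with at least one inner vertex. If $E$ is one of the subspaces and $P\notin E$, a segment $[P,P']$ can meet $E$ only when $P'$ lies in the affine hull of $E\cup\{P\}$, which is a null set. Small successive displacements of the inner vertices thus give a path in $C$.} So there is only one class.
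\end{proof}

\subsection{Strong convergence of the push-forward density}

\begin{theorem}[Approximation in $L^1$] \label{T:L1}
Let $\Omega\subset\R^d$, $d\ge2$, be any domain, and let $\rho_0,\rho_1$ be any probability densities on $\Omega$. For every $\eps>0$ there is a RealNVP network $F\in\calG(\Omega)$ with
\[
\|F_\sharp\rho_0-\rho_1\|_1<\eps .
\]
\end{theorem}

This confirms the conjecture of strong $L^1$ approximation stated after Theorem 3 of \cite{RF}.

\begin{proof}[\bf Proof]
Take $\bK,\bL$ from Proposition \ref{P:step} with $\delta=\eps/2$, and $F$ from Proposition \ref{P:boxes}. By \eqref{iso},
\[
\|F_\sharp\rho_0-\rho_1\|_1\le\|F_\sharp\rho_0-F_\sharp\sigma_{\bK}\|_1+\|\sigma_{\bL}-\rho_1\|_1
=\|\rho_0-\sigma_{\bK}\|_1+\|\sigma_{\bL}-\rho_1\|_1<\eps. \qedhere
\]
\end{proof}

\subsection{Main result}

We now obtain \cite[Theorem 4]{RF}. Its hypotheses that $\Omega$ be of class $C^3$, and that $\rho_0$ be $C^1$, Lipschitz and bounded away from zero, are not needed.

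\begin{theorem}[Approximation of Boltzmann distributions] \label{T:main}
Let $N\ge1$, let $\Omega\subset\R^{3N}$ be a bounded domain, and let $\rho_1$ be the Boltzmann density \eqref{boltz}, with $\beta>0$ and $U$ as in \eqref{pot}. For every probability density $\rho_0$ on $\Omega$ and every $\eps>0$, there is a RealNVP network $F_\theta$ which maps $\Omega$ bijectively onto $\Omega$ and satisfies
\[
W_2\bigl((F_\theta)_\sharp\rho_0,\,\rho_1\bigr)<\eps .
\]
\end{theorem}

\begin{proof}[\bf Proof]
For a probability density $\rho$ on $\Omega$, the quantity $W_2(\rho,\rho_1)^2$ is the infimum of $\int|x-y|^2\,d\pi$ over all couplings $\pi$ of $\rho$ and $\rho_1$. Leave the common mass $\min\{\rho,\rho_1\}$ in place, and couple the two remainders, each of mass $\frac12\|\rho-\rho_1\|_1$, in any way. This gives the standard bound
\begin{equation} \label{W2}
W_2(\rho,\rho_1)^2\le\tfrac12(\operatorname{diam}\Omega)^2\,\|\rho-\rho_1\|_1 .
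\end{equation}
Now apply Theorem \ref{T:L1} with $d=3N$ and tolerance $2\eps^2/(\operatorname{diam}\Omega)^2$.
\end{proof}

\subsection{Other activation functions} \label{sec:act}

The activation function is left unspecified in \cite{RF}, so we record that the choice of ReLU is inessential. Call a class of continuous subnetworks \emph{universal} if every continuous function is a locally uniform limit of its members. By \cite{Leshno}, the networks with one hidden layer, biases, and any fixed continuous nonpolynomial activation form such a class.

\begin{proposition}[General subnetworks] \label{P:act}
Let $\Omega$ be bounded, let $\rho_0,\rho_1$ be probability densities on $\Omega$, and let $\eps>0$. For any universal class there is a RealNVP network $F$ with subnetworks from that class such that
\[
F(\overline\Omega)\subset\Omega,\qquad \|F_\sharp\rho_0-\rho_1\|_1<\eps,\qquad W_2(F_\sharp\rho_0,\rho_1)<\eps .
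\]
\end{proposition}

Here $F$ is invertible on $\R^d$ and maps $\Omega$ into $\Omega$. One cannot also require it to fix the complement of $\Omega$, since for an analytic activation it would then be the identity.

\begin{proof}[\bf Proof]
By \eqref{W2} it suffices to obtain the first two properties. Choose $c\in\Omega$ and $\tau>0$ so small that $S(x)=\tau x+c$ maps $\overline\Omega$ into $\Omega$; this map consists of two layers. Apply Theorem \ref{T:L1} to $S_\sharp\rho_0$ and $\rho_1$, and precompose the resulting network with $S$. We get a ReLU RealNVP network $H$ with $\|H_\sharp\rho_0-\rho_1\|_1<\eps$, for which $H(\overline\Omega)$ is a compact subset of $\Omega$.

Replace each subnetwork of $H$ by a sequence from the given class converging to it locally uniformly, and call the resulting networks $H_k$. The layers and their inverses converge locally uniformly. Hence $H_k\to H$ uniformly on $\overline\Omega$, and $H_k(\overline\Omega)\subset\Omega$ for large $k$.

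For a single layer and a continuous probability density, the push-forwards converge pointwise by \eqref{pfw}. As they and their limit are probability densities, they converge in $L^1$ (Scheff\'e's lemma). By \eqref{iso} and the triangle inequality, this extends first to all probability densities and then to compositions of layers. Thus $(H_k)_\sharp\rho_0\to H_\sharp\rho_0$ in $L^1$, and we take $F=H_k$ with $k$ large.
\end{proof}

\section{Discussion and Conclusions}

The ability of RealNVP flows to sample Boltzmann distributions comes down to a commutator identity for two layers and the connectedness of the domain. The singularities of the potential play no role. Since the error is small in $L^1$, the flow approximates the expectations of all bounded measurable observables, including the probabilities of sharply defined conformational regions.

Like the theorem of \cite{RF}, this is an existence result. Our ReLU subnetworks are small, with at most two hidden layers of width at most $2d$. However, we give no bound on the number of coupling layers or on the Lipschitz constants of the flow and its inverse. Nor do we claim that our networks approximate the Moser map. How to obtain well-conditioned flows by training, a question raised in \cite{RF}, is not addressed by this construction.

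\end{document}
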